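# A Short Proof of the Measurement Bound for Sparse Signal Recovery With Multiple Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract—**In compressed sensing (CS) with multiple side information, a sparse signal is reconstructed with the help of several known signals that resemble it. Luong, Seiler, Kaup, Forchhammer, and Deligiannis bounded the number of Gaussian measurements that weighted $n$-$\ell_1$ minimization needs for this task. This paper gives a short proof of their theorem. The triangle inequality reduces the problem to a weighted $\ell_1$ problem, and one algebraic inequality reduces that problem to a single elementary integral. No Gaussian tail estimate and no ordering of the side information are used. The proof retains the correction term of the original bound, applies to general normalized weights, and lowers the constant $7/5$ to $9/7$.

## I. Introduction

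Compressed sensing (CS) recovers a sparse signal from few linear measurements by convex optimization [1], [2]. For Gaussian measurements, Gordon's theorem [3] turns the question of how many measurements suffice into a geometric one. The works in [4]–[6] developed this into a general method, in which one estimates the mean squared distance from a Gaussian vector to a scaled subdifferential.

Knowledge about the signal can lower the number of measurements. The studies in [7], [8] exploited information on the support, whereas the study in [9] used one side information signal through $\ell_1$-$\ell_1$ minimization. Luong *et al.* [10] treated several side information signals through weighted $n$-$\ell_1$ minimization. Their main result, [10, Theorem IV.4], is the bound that we prove here. A journal version appeared as [11]; our comparisons and numbering refer to [10], which is the text we have consulted.

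Related calculations give different bounds. The work in [12] applied convexity to another weighting of the side information and obtained a bound in terms of an average support size. Short calculations for plain $\ell_1$ minimization are given in [13, Sec. 9.2] and [14], with the constant $2$ in place of $7/5$. The study in [15] bounded Gaussian widths for weighted $\ell_1$ minimization by sums of soft-thresholding moments, a standard step that we also take.

### A. Motivation

The proof in [10] computes the subdifferential exactly, which leads to three classes of coordinates and to off-center intervals. It treats the two ends of each interval with Gaussian tail estimates from [9] and a lemma based on Bernoulli's inequality. It then eliminates the centers of the intervals and concludes with a logarithmic inequality, also from [9]. This raises two questions:

- The centers do not appear in the result. Can they be avoided from the start?
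- Can one elementary estimate replace the chain of analytic inequalities without weakening the bound?

### B. Contributions

We answer both questions affirmatively. Firstly, we use only a box of subgradients, which the triangle inequality supplies directly. Secondly, we majorize the squared soft threshold by a piecewise cubic function whose Gaussian mean is known exactly. The cubic has two terms, and they yield the remaining linear term and the correction term of the bound. The whole argument is in Appendix A and cites no other result. As in [10], Gordon's theorem converts the estimate into a recovery guarantee.

### C. Outline

Section II recalls the measurement condition, and Section III describes the recovery problem. Section IV states the bound and compares the two proofs. Section V concludes the paper.

## II. Background

### A. Sparse Signal Recovery

Let $\boldsymbol x\in\mathbb R^n$ and $\boldsymbol y=\mathbf\Phi\boldsymbol x$, where $\mathbf\Phi\in\mathbb R^{m\times n}$ has independent standard normal entries. Given a fixed convex function $g:\mathbb R^n\to\mathbb R$, we say that $\boldsymbol x$ is *recovered* if it is the unique solution of

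$$
\min_{\boldsymbol x'}\ g(\boldsymbol x')\quad\text{subject to}\quad \mathbf\Phi\boldsymbol x'=\boldsymbol y. \tag{1}
$$

This is the event characterized by the null space condition in [10, Sec. II-B]. For $g=\|\cdot\|_1$ and a signal with $s_0$ nonzero entries, the classical bound [5], with the constant as corrected in [9], is

$$
m\ge 2s_0\log\frac n{s_0}+\frac75s_0+1. \tag{2}
$$

### B. Background on Measurement Bounds

*1) Gaussian Width:* Let $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_n)$. A nonempty set $\Omega$ of unit vectors has Gaussian width $\omega=\mathbb E\sup_{\boldsymbol h\in\Omega}\boldsymbol\xi^{\mathrm T}\boldsymbol h$. Let $\lambda_m$ be the mean length of a standard normal vector in $\mathbb R^m$; it satisfies $\lambda_m\ge m/\sqrt{m+1}>\sqrt{m-1}$. Gordon's theorem [3], in the form of [13, Theorem 9.21], states that for every $t>0$,

$$
\Pr\Big(\inf_{\boldsymbol h\in\Omega}\|\mathbf\Phi\boldsymbol h\|_2\le\lambda_m-\omega-t\Big)\le e^{-t^2/2}. \tag{3}
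$$

*2) Measurement Condition:* Take $\Omega$ to be the set of unit vectors $\boldsymbol h$ such that $g(\boldsymbol x+t\boldsymbol h)\le g(\boldsymbol x)$ for some $t>0$. Recovery fails exactly when the null space of $\mathbf\Phi$ meets $\Omega$, so we may suppose that $\Omega$ is nonempty. With $\partial g(\boldsymbol x)$ denoting the subdifferential, define

$$
U_g=\inf_{\tau\ge0}\ \mathbb E\,\mathrm{dist}^2\big(\boldsymbol\xi,\tau\,\partial g(\boldsymbol x)\big). \tag{4}
$$

**Proposition II.1** (Measurement condition [5], [6])**.** *If $m\ge U_g+1$, then $\omega\le\sqrt{U_g}<\lambda_m$, and $\boldsymbol x$ is recovered with probability at least $1-\exp\big(-\frac12(\lambda_m-\omega)^2\big)$.*

*Proof.* For $\boldsymbol h\in\Omega$ and $\boldsymbol v\in\partial g(\boldsymbol x)$ we have $\boldsymbol v^{\mathrm T}\boldsymbol h\le0$. Hence $\boldsymbol\xi^{\mathrm T}\boldsymbol h\le\|\boldsymbol\xi-\tau\boldsymbol v\|_2$ for all $\tau\ge0$. Jensen's inequality gives $\omega\le\sqrt{U_g}\le\sqrt{m-1}<\lambda_m$. Now apply (3) with $t=\lambda_m-\omega$. ∎

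As in [10, Proposition II.1], a *measurement bound* is an upper bound on $U_g+1$. (The background section of [10] quotes the probability with $\sqrt m$ in place of $\lambda_m$. We use the form in the result that it cites, [5, Corollary 3.3].)

## III. Recovery With Multiple Side Information

### A. Problem Statement

Let $\boldsymbol z_1,\dots,\boldsymbol z_J\in\mathbb R^n$ be the side information signals, and put $\boldsymbol z_0=\mathbf 0$. Weighted $n$-$\ell_1$ minimization is Problem (1) with

$$
g(\boldsymbol x')=\sum_{i=1}^n\sum_{j=0}^Jw_{ji}\,|x_i'-z_{ji}|,\qquad w_{ji}\ge0,\qquad\sum_{j=0}^Jw_{ji}=1\ \text{ for each } i. \tag{5}
$$

### B. The RAMSI Weights

The reconstruction algorithm of [10], called RAMSI, uses the weights

$$
w_{ji}=\frac{(|x_i-z_{ji}|+\epsilon)^{-1}}{\sum_{l=0}^J(|x_i-z_{li}|+\epsilon)^{-1}}, \tag{6}
$$

where $\epsilon>0$ is small. The algorithm evaluates (6) at its current iterate. The measurement bound of [10] concerns these weights evaluated at the true signal and then held fixed. Our proof uses only (5), and so it includes this choice.

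## IV. Measurement Bounds for Weighted $n$-$\ell_1$ Minimization

### A. Derived Measurement Bound

*1) Signal Traits:* Let $p$ be the number of coordinates $i$ at which $x_i$ differs from all of $z_{0i},\dots,z_{Ji}$, and list these coordinates first. Define

$$
a_i=\sum_{j=0}^Jw_{ji}\,\mathrm{sign}(x_i-z_{ji})\quad(i\le p),\qquad c_i=\sum_{j:\,z_{ji}=x_i}w_{ji}\quad(i>p). \tag{7}
$$

Thus $c_i$ is the total weight of the signals that are correct at coordinate $i$. If there are $d_i$ such signals, the weights (6) give

$$
c_i=d_i\Big(\sum_{j=0}^J\frac{\epsilon}{|x_i-z_{ji}|+\epsilon}\Big)^{-1}, \tag{8}
$$

which is the expression in [10].

**Assumption IV.1.** *We have $0<p<n$.*

**Assumption IV.2.** *We have $c_*:=\min_{i>p}c_i>1/2$.*

Assumption IV.1 follows from the first assumption of [10]. Assumption IV.2 makes precise the requirement in [10] that $\epsilon$ be small. It is not listed in the theorem there, but the proof uses the positivity of $2c_i-1$, and Appendix B shows that the theorem is false without it.

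For the weights (6), Assumption IV.2 holds whenever $(J-1)\epsilon<\Delta$, where $\Delta$ is the smallest nonzero value of $|x_i-z_{ji}|$. Indeed, (8) then gives $1/c_i\le1+J\epsilon/(\Delta+\epsilon)<2$.

*2) The Measurement Bound:* Following [10], but omitting the subscript $n$-$\ell_1$, set

$$
\bar a=\sum_{i\le p}a_i^2,\qquad \bar s=p+\sum_{i>p}(1-c_i)=n-\sum_{i>p}c_i, \tag{9a}
$$

$$
\kappa=\frac{2c_*}{(2c_*-1)\sqrt{\pi\log(n/\bar s)}},\qquad\delta=(\kappa-1)(\bar s-p). \tag{9b}
$$

The assumptions give $0<\bar s<n$. In [10], the coordinates at which all signals are correct form a separate class. They have $c_i=1$, so including them here changes neither $\bar s$ nor $\delta$.

**Theorem IV.3** (Measurement bound with multiple side information)**.** *Under Assumptions IV.1 and IV.2, the function (5) satisfies*

$$
U_g\le2\bar a\log\frac n{\bar s}+\frac97\bar s+\delta. \tag{10}
$$

*In particular, [10, Theorem IV.4] holds: weighted $n$-$\ell_1$ minimization recovers $\boldsymbol x$, with the probability in Proposition II.1, whenever*

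$$
m\ge2\bar a\log\frac n{\bar s}+\frac75\bar s+\delta+1. \tag{11}
$$

*Proof.* See Appendix A. ∎

### B. Further Analysis and Comparison With the Known Proof

**The classical bound.** For $J=0$ we have $\bar a=\bar s=p=s_0$ and $\delta=0$, so (11) becomes (2).

**What is retained.** The use of $U_g$ and the choice $\tau=\sqrt{2\log(n/\bar s)}$ follow [5], [9], and [10]. The identity that ends the proof of Lemma A.1 below is a pointwise counterpart of the Bernoulli step in [10].

**What is removed.** Inequality (14) below treats all coordinates $i>p$ alike. It replaces the ordering of the side information, the exact subdifferential, the two one-sided integrals, and the later elimination of the interval centers.

Lemma A.1 replaces the tail estimates and the Bernoulli lemma, and it also makes the logarithmic inequality of [9] unnecessary. To see why, let $\psi$ be the standard normal density. At $u=1$ the lemma bounds the soft-thresholding moment by $\psi(\tau)/\tau$, which is half the estimate used in [10]. Because of this gain, the trivial inequality $1-e^{-L}\le\sqrt L$ is enough to finish. With the earlier estimate it would give only the constant $1+1/\sqrt\pi$, which exceeds $7/5$.

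## V. Conclusion

We proved the measurement bound of [10] from a box of subgradients, a cubic majorant, and one integral. The argument covers all normalized weights with $c_*>1/2$ and gives a slightly smaller constant. It also explains the form of the correction term: $\kappa$ is the third absolute moment of a standard normal variable multiplied by $c_*/\big((2c_*-1)\tau\big)$.

## Appendix A: Proof of Theorem IV.3

Write $r_+=\max\{r,0\}$ and let $\xi\sim\mathcal N(0,1)$. For every $\tau\ge0$, the substitution $v=(\xi^2-\tau^2)/2$ gives

$$
\mathbb E\big[|\xi|\,(\xi^2-\tau^2)_+\big]=\frac{4e^{-\tau^2/2}}{\sqrt{2\pi}}\int_0^\infty ve^{-v}\,\mathrm dv=\frac{4e^{-\tau^2/2}}{\sqrt{2\pi}}. \tag{12}
$$

The case $\tau=0$ reads $\mathbb E|\xi|^3=4/\sqrt{2\pi}$.

**Lemma A.1.** *For $r\ge0$, $\tau>0$, and $0<u\le1$,*

$$
(r-u\tau)_+^2\le\frac r{4\tau}\Big[u\,(r^2-\tau^2)_++\frac{1-u^2}{u}\,r^2\Big]. \tag{13}
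$$

*Proof.* Put $t=u\tau$. We may assume $r>t$. Since $4t(r-t)\le r^2\le r(r+t)$, we have $(r-t)^2\le r(r^2-t^2)/(4t)$. Now use $r^2-t^2=u^2(r^2-\tau^2)+(1-u^2)r^2$. ∎

*Proof of Theorem IV.3.* Put $L=\log(n/\bar s)>0$, $\tau=\sqrt{2L}$, and $u_i=2c_i-1\in(0,1]$ for $i>p$. For every $\boldsymbol h\in\mathbb R^n$,

$$
g(\boldsymbol x+\boldsymbol h)-g(\boldsymbol x)\ge\sum_{i\le p}a_ih_i+\sum_{i>p}u_i|h_i|. \tag{14}
$$

Indeed, for $i\le p$ we use $|d+h_i|-|d|\ge\mathrm{sign}(d)\,h_i$ with $d=x_i-z_{ji}$. For $i>p$, absolute values of total weight $c_i$ increase by $|h_i|$, while the others, of total weight $1-c_i$, decrease by at most $|h_i|$.

By (14), $\partial g(\boldsymbol x)$ contains the box $\prod_{i\le p}\{a_i\}\times\prod_{i>p}[-u_i,u_i]$. We measure the distance to $\tau$ times this box and then apply (13) and (12):

$$
\begin{aligned}
U_g&\le p+\tau^2\bar a+\sum_{i>p}\mathbb E\big[(|\xi|-u_i\tau)_+^2\big]\\
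&\le p+2L\bar a+\frac1{2\sqrt{\pi L}}\Big[e^{-L}\sum_{i>p}u_i+\sum_{i>p}\frac{4c_i}{2c_i-1}(1-c_i)\Big].
\end{aligned} \tag{15}
$$

Since $u_i\le c_i$, the first term in the last bracket is at most

$$
e^{-L}(n-\bar s)=\bar s\,(1-e^{-L})\le\bar s\min\{1,L\}\le\bar s\sqrt L.
$$

Since $c/(2c-1)$ decreases for $c>1/2$, the second term is at most $\frac{4c_*}{2c_*-1}(\bar s-p)$. Therefore

$$
U_g\le p+2L\bar a+\frac{\bar s}{2\sqrt\pi}+\kappa(\bar s-p)=2L\bar a+\Big(1+\frac1{2\sqrt\pi}\Big)\bar s+\delta.
$$

As $\sqrt\pi>7/4$, this proves (10). Condition (11) then implies $m\ge U_g+1$, and Proposition II.1 applies. ∎

## Appendix B: Assumption IV.2 Cannot Be Dropped

At $c_*=1/2$ the quantity $\kappa$ is undefined, and below $1/2$ the conclusion can fail. Take $n=4$, $J=2$, $\boldsymbol x=(3,3,1,0)$, and $\boldsymbol z_j=(j,j,j,0)$, with the weights (6). These signals satisfy the three assumptions listed in [10], and

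$$
p=\bar a=2,\qquad c_3=\frac{1+\epsilon}{1+3\epsilon},\qquad c_4=1.
$$

As $\epsilon\downarrow1$, we have $c_3\uparrow1/2$, $\bar s\to5/2$, and $\delta\to-\infty$. Hence (11) allows $m=1$ when $\epsilon$ is slightly larger than $1$.

However, for $m=1$ the null space of $\mathbf\Phi$ always contains a nonzero vector $\boldsymbol h$ supported on the first two coordinates. The function $t\mapsto g(\boldsymbol x+t\boldsymbol h)$ is affine near $0$, so $\boldsymbol x$ is never the unique solution of (1).

Multiplying $\boldsymbol x$, the $\boldsymbol z_j$, and $\epsilon$ by a common positive factor leaves the weights unchanged. Such examples therefore exist for every $\epsilon>0$, and $\epsilon$ has to be small relative to the signals.

## References

[1] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[2] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, no. 2, pp. 489–509, 2006.

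[3] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317. Springer, 1988, pp. 84–106.

[4] M. Stojnic, "Various thresholds for $\ell_1$-optimization in compressed sensing," arXiv:0907.3666, 2009.

[5] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, no. 6, pp. 805–849, 2012.

[6] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Information and Inference*, vol. 3, no. 3, pp. 224–294, 2014.

[7] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, no. 9, pp. 4595–4607, 2010.

[8] M. A. Khajehnejad, W. Xu, A. S. Avestimehr, and B. Hassibi, "Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models," *IEEE Trans. Signal Process.*, vol. 59, no. 5, pp. 1985–2001, 2011.

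[9] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Optimal strategies, geometry, and bounds," arXiv:1408.5250, 2014. Journal version in *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[10] H. V. Luong, J. Seiler, A. Kaup, S. Forchhammer, and N. Deligiannis, "Measurement bounds for sparse signal recovery with multiple side information," arXiv:1605.03234, 2016.

[11] H. V. Luong, N. Deligiannis, J. Seiler, S. Forchhammer, and A. Kaup, "Sparse signal recovery with multiple prior information: Algorithm and measurement bounds," *Signal Processing*, vol. 152, pp. 417–428, 2018.

[12] H. V. Luong, N. Deligiannis, J. Seiler, S. Forchhammer, and A. Kaup, "Incorporating prior information in compressive online robust principal component analysis," arXiv:1701.06852, 2017.

[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

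[14] J. A. Tropp, "Convex recovery of a structured signal from independent random linear measurements," arXiv:1405.1102, 2014.

[15] B. Bah and R. Ward, "The sample complexity of weighted sparse approximation," arXiv:1507.06736, 2015.
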